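# COUPLING AND THE COMMUNICATION COMPLEXITY OF DISTRIBUTED ASYNCHRONOUS OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Each of $M$ processors controls a $d$-dimensional component of the argument of a smooth, nonnegative, possibly nonconvex cost function, and knows only its own partial gradient. They seek a point where every partial gradient has norm at most $\varepsilon$. Let $\Delta$ bound the initial cost, let $K_{ij}$ bound the coupling between components $i\ne j$, and let $\rho$ be the largest eigenvalue of the matrix $(\sqrt{K_{ij}})$, taken with zero diagonal. We give an event-triggered gradient algorithm that sends $O(\rho^2\Delta/\varepsilon^2)$ messages of $O(d)$ bits, under arbitrary finite delays. We then prove that no randomized message-passing protocol improves on the resulting number of bits by more than a factor $O(\log^8M)$. The lower bound holds for every symmetric choice of positive coupling constants, when $\varepsilon$ is small and $d$ is large. The curvature within a component is finite but otherwise unrestricted.

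## 1. INTRODUCTION

When the variables of an optimization problem are divided among several processors, each processor must be kept informed about the variables that affect its own. Tsitsiklis, Bertsekas and Athans [15] proved that gradient algorithms converge in this setting if messages are frequent enough and delays are short enough. They also raised three questions about the communication that is really needed:

a) How should the frequency of communication between two processors reflect the coupling between their variables?

b) Can messages be saved by reporting only substantial changes, and what should count as substantial?

c) Could an algorithm with an entirely different structure communicate much less?

We answer these questions together, up to a polylogarithmic factor, for the problem of finding an approximately stationary point. Let $u$ be the Perron eigenvector of the entrywise square root of the coupling matrix, and let $\rho$ be its eigenvalue. Processor $j$ should write to processor $i$ when its component has moved by an amount of order
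$$\frac{\varepsilon\,u_j}{\rho\,u_i\sqrt{K_{ij}}}.$$
A gradient algorithm with this rule stops after $O(\rho^2\Delta/\varepsilon^2)$ messages of $O(d)$ bits. It needs no clocks and no bound on the delays.

Our main result is the converse. For each matrix of positive coupling constants, in high dimension and at small tolerance, every protocol must send $\Omega(d\rho^2\Delta/(\varepsilon^2\log^8M))$ bits on some cost function with that coupling. The protocol may use shared randomness, relays, arbitrary encodings and unlimited local computation. Only the curvature between different components is constrained, and the hard functions are very stiff within a component.

Convergence conditions that involve the coupling appear in [14]. Event-triggered optimization has been studied in [9,19], among many other works. Dividing an error budget among data sources is familiar from distributed monitoring [11]. The communication complexity of convex optimization was introduced in [16]. Lower bounds for restricted classes of algorithms are given in [2,17,18], and [10] shows that cross-coupling governs the communication of gradient-span methods for saddle problems. Lower bounds against arbitrary protocols for the related problem of finding equilibria of potential games are in [4]. We know of no earlier result that determines the communication requirement as a function of the whole coupling matrix.

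Section 2 defines the model, gives examples, and states a combinatorial lemma. Section 3 presents the algorithm, the lower bound, and a corollary for a shared channel. Section 4 discusses extensions and limitations. The lemma is proved in Appendix A and the remaining results in Appendix B.

## 2. A MODEL OF COUPLING AND COMMUNICATION

We work in the setting called *specialization* in [15]. There are $M\ge2$ processors, and processor $i$ controls the component $x_i\in\mathbb R^d$ of $x=(x_1,\dots,x_M)$. Norms are Euclidean, and $\nabla_iJ$ is the gradient with respect to $x_i$. We write $L=\lceil\log_2M\rceil$. The letters $c,C$ denote positive absolute constants, whose values may change.

Fix $\Delta,\varepsilon>0$ and numbers $K_{ij}=K_{ji}\ge0$, $i\ne j$, not all zero.

**Assumption 2.1:** $J:\mathbb R^{Md}\to[0,\infty)$ has a Lipschitz continuous gradient, and $J(0)\le\Delta$.

**Assumption 2.2:** If $i\ne j$ and $x,x'$ differ only in component $j$, then
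$$\|\nabla_iJ(x)-\nabla_iJ(x')\|\le K_{ij}\|x_j-x_j'\|.\tag{2.1}$$

We call $x$ *$\varepsilon$-stationary* if $\|\nabla_iJ(x)\|\le\varepsilon$ for every $i$.

In a *protocol*, processor $i$ is given the function $\nabla_iJ$, the parameters above, and a common random string. At the start, and whenever it receives a message, it may perform any computation and send finitely many nonempty binary messages to any other processors. A message has one recipient and costs its length plus $L$ bits for addressing.

A protocol *solves the problem* if, for every $J$ satisfying Assumptions 2.1 and 2.2, communication ceases and, with probability at least $2/3$, the components then held by the processors form an $\varepsilon$-stationary point. Its *cost* is the supremum over $J$ of the expected number of bits sent.

**Remarks:**

1. No bound is prescribed for the Lipschitz constant in Assumption 2.1. Our algorithm pays for curvature within a component by local computation alone.

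2. The lower bound applies even to protocols that work only when all messages are delivered in the order in which they were sent. The upper bound holds for every order.

Define
$$W_{ij}=\sqrt{K_{ij}}\quad(i\ne j),\qquad W_{ii}=0,\qquad \rho=\lambda_{\max}(W),\qquad \Lambda=\rho^2\Delta/\varepsilon^2.\tag{2.2}$$

### Examples

**Example I: Uniform Coupling.** If $K_{ij}=k$ for all $i\ne j$, then $\rho^2=k(M-1)^2$.

**Example II: A Coordinator.** If only the pairs containing processor 1 are coupled, then $\rho^2=\sum_{j\ne1}K_{1j}$.

**Example III: Coupling Along a Graph.** Let $K_{ij}=k$ on the edges of a graph and zero elsewhere. For a $D$-regular graph, $\rho^2=kD^2$. For a tree of maximum degree $D$, $\rho^2\le4kD$.

### A combinatorial consequence of strong coupling

Given $k>0$, call distinct processors $i,j$ *adjacent* if $K_{ij}\ge k$. A *frame* consists of such a $k$, disjoint nonempty sets $A$ of *senders* and $B$ of *receivers*, and positive integers $r,n,\ell$, such that:

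(i) Each receiver $i$ is adjacent to a specified set $A_i$ of $r$ senders.

(ii) $A$ is partitioned into $n$ groups of at most $r$ senders. Each group has a *relay*, a processor adjacent to all its members.

(iii) Every sender is joined to every relay by a path with at most $\ell$ edges.

The *value* of the frame is
$$V=\frac{k\,r\,|B|}{n\,\ell^3}.\tag{2.3}$$

**Lemma 2.1:** There is a frame with $V\ge c\rho^2/L^8$.

**Proof:** See Appendix A.

## 3. COMPLEXITY RESULTS

Call $i,j$ *neighbors* if $K_{ij}>0$. Taking a Perron eigenvector on each connected component of the resulting graph gives a positive vector $u$ with $Wu\le\rho u$. For neighbors $i,j$, set
$$\delta_{ij}=\frac{\varepsilon\,u_j}{16\rho\,u_i\sqrt{K_{ij}}}.\tag{3.1}$$
Let $K_j>0$ be a Lipschitz constant of $\nabla_jJ$ with respect to $x_j$. Choose $\gamma_j>0$ no larger than $\varepsilon/(2K_j)$ or any of the $\delta_{ij}$.

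Processor $j$ stores a vector $x^j$, consisting of $x_j$ and its copies of the other components. For each neighbor $i$, it also stores the last value $\hat x_{ij}$ of $x_j$ that $i$ has acknowledged. Everything is initially zero. The algorithm has three rules.

**Update.** Let $g=\nabla_jJ(x^j)$. If $\|g\|>3\varepsilon/4$, and $\|x_j-\hat x_{ij}\|\le\delta_{ij}$ for every neighbor $i$, replace $x_j$ by $x_j-\gamma_jg/\|g\|$.

**Report.** If $\|x_j-\hat x_{ij}\|>\delta_{ij}/2$ and no report to $i$ awaits acknowledgment, send $i$ a point $\hat x'$ within $\delta_{ij}/4$ of $x_j$. It is encoded through the difference $\hat x'-\hat x_{ij}$.

**Acknowledge.** On receiving the report, $i$ sets $x^i_j=\hat x'$ and returns one bit. On receiving that bit, $j$ sets $\hat x_{ij}=\hat x'$.

The rules may be executed at arbitrary times. We require only that messages eventually arrive and that a rule which remains enabled is eventually executed. A processor may keep computing while a report is in transit. It pauses if it gets too far ahead of a neighbor's information.

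**Theorem 3.1:** Under Assumptions 2.1 and 2.2, every execution stops at an $\varepsilon$-stationary point. It sends at most $256\Lambda$ reports, each of at most $6d$ bits. Its cost is at most $256(6d+1+2L)\Lambda$.

**Proof:** See Appendix B.

The thresholds balance two requirements. Accurate gradients require small sums $\sum_jK_{ij}\delta_{ij}$, while low traffic requires small sums $\sum_i1/\delta_{ij}$. With (3.1), the inequality $Wu\le\rho u$ controls both.

### Arbitrary Protocols

**Theorem 3.2:** There are absolute constants $c,C>0$ with the following property. Suppose that $K_{ij}>0$ for all $i\ne j$, and that
$$\Lambda\ge CM^3,\qquad d\ge CM^3\Lambda\log\Lambda.\tag{3.2}$$
Then every protocol that solves the problem has cost at least
$$\frac{c}{L^8}\cdot\frac{d\rho^2\Delta}{\varepsilon^2}.\tag{3.3}$$
If all the $K_{ij}$ are equal, the factor $L^{-8}$ may be omitted.

**Proof:** See Appendix B.

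The proof places a sequence of search tasks on a frame. In each task, the senders know a set described by about $rd$ bits. Each receiver has its own set, and one unknown receiver's set meets that of the senders. Finding the intersection takes about $rd$ bits of communication *per receiver*.

The senders can display their set by each moving a distance of order $\varepsilon/(kr)$, because their effects on a receiver's gradient add. Only the receiver with the intersection responds, and its response releases the senders for the next task. A task therefore uses only $O(n\ell^3\varepsilon^2/k)$ of the available decrease $\Delta$. The main difficulty is to ensure that no stationary point, including any saddle point, allows a task to be skipped.

Broadcasting changes the answer. On a *shared channel*, each message reaches all processors and is paid for once.

**Corollary 3.1:** Let $\bar K=\max_i\sum_{j\ne i}K_{ij}$. Under the hypotheses of Theorem 3.2, the least cost on a shared channel lies between $c\,d\bar K\Delta/(L\varepsilon^2)$ and $C\,d\bar K\Delta/\varepsilon^2$.

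**Proof:** See Appendix B.

For Example I, under (3.2), the least cost with point-to-point messages is $\Theta(dkM^2\Delta/\varepsilon^2)$. Thus sampling, aggregation and coding can save at most a constant factor. In Examples II and III, Theorem 3.1 applies directly. Theorem 3.2 applies once the zeros are replaced by positive numbers. These may be arbitrarily small, since $\rho$ is continuous and the constants do not depend on the smallest $K_{ij}$.

## 4. EXTENSIONS, LIMITATIONS AND CONCLUSIONS

Different tolerances $\varepsilon_i$ can be handled by rescaling the components. The results then apply with tolerance 1 and coupling constants $K_{ij}/(\varepsilon_i\varepsilon_j)$. For the criterion $\|\nabla J\|\le\varepsilon$, the lower bound remains valid and the algorithm can be run with tolerance $\varepsilon/\sqrt M$. This leaves an additional gap of a factor $M$.

We have not determined whether any logarithmic loss is necessary in (3.3), or what happens in low dimension. The lower bound also uses a nonzero, though arbitrarily weak, interaction between senders, and very large curvature within components. It does not exclude better protocols that exploit exact zeros of the coupling matrix, a moderate bound on the entire Hessian, or convexity.

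Within these limits, one eigenvalue determines the communication requirement up to a polylogarithmic factor. The corresponding eigenvector says which changes should be reported, and a deterministic asynchronous gradient algorithm that follows this rule is nearly optimal among all protocols.

## APPENDIX A

**Proof of Lemma 2.1:** We round a singular vector to a level set, as in [5], and then grow a ball, as in [3].

Let $u\ge0$ be a unit vector with $u^TWu=\rho$. No entry of $W$ exceeds $\rho$. Entries below $\rho/(2M)$ contribute at most $\rho/2$ to $u^TWu$, and the others lie in $O(L)$ dyadic ranges. Hence, for some $k$, the adjacency matrix $E$ of the graph $\{K_{ij}\ge k\}$ satisfies $\sqrt k\,u^TEu\ge c\rho/L$.

Declare each processor independently to be a row or a column, with equal probabilities. The row-column entries retain a quarter of $u^TEu$ in expectation. Thus some submatrix $E'$, with disjoint row and column sets, satisfies
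$$\|E'\|^2\ge c\rho^2/(kL^2).$$

Let $v_1\ge v_2\ge\dots\ge0$ be the entries of a unit vector attaining $\|E'\|$, followed by a zero. We have $v=\sum_p(v_p-v_{p+1})1_{\{1,\dots,p\}}$, and Cauchy–Schwarz gives
$$\sum_p(v_p-v_{p+1})\sqrt p=\sum_pv_p(\sqrt p-\sqrt{p-1})\le\sqrt{1+\ln M}.$$
So some set $A_0$ of columns has $\|E'1_{A_0}\|^2\ge\|E'\|^2|A_0|/(1+\ln M)$.

Order the entries of $E'1_{A_0}$ as $d_1\ge d_2\ge\cdots$. For some $p$, we have $pd_p^2\ge\sum_id_i^2/(1+\ln M)$. Let $B_0$ consist of the first $p$ rows, and keep exactly $r_0=d_p$ edges from each of them to $A_0$. With $q=r_0|B_0|/|A_0|$,
$$k\,q\,r_0\ge c\rho^2/L^4.\tag{A.1}$$

Successively delete rows of degree below $r_0/2$ and columns of degree below $q/2$. Fewer than $r_0|B_0|/2+q|A_0|/2=r_0|B_0|$ edges are lost, so a nonempty graph remains.

In this graph, let $B(p)$ be the set of rows within distance $2p$ of a fixed row. For some $p\le L$, we have $|B(p+1)|\le2|B(p)|$. Take $B=B(p)$, let $A$ be its set of adjacent columns, and put $r=\lceil r_0/2\rceil$. Each sender has at least $q/2$ edges, all going to $B(p+1)$. Therefore
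$$q\le4|B|,\qquad |A|/r\le8|B|/q.$$
Also, in any set of senders, a fraction at least $q/(4|B|)$ is adjacent to a single member of $B(p+1)$. Greedy selection covers $A$ with at most $1+4|B|\ln M/q$ relays. Splitting their assigned senders into groups of size at most $r$ gives $n\le CL|B|/q$.

We may take $\ell=4p+4\le8L$. The conclusion follows from (2.3) and (A.1). ∎

## APPENDIX B

**Proof of Theorem 3.1:** Each rule reads only local data, so simultaneous events can be placed in sequence.

We claim that $x_j$ is always within $4\delta_{ij}$ of both $\hat x_{ij}$ and any unacknowledged value $\hat x'$. Reporting and acknowledging preserve this property. After an update, $\|x_j-\hat x_{ij}\|\le2\delta_{ij}$. If a report is outstanding, the first update after that report started from the point being reported. Hence $\|\hat x'-\hat x_{ij}\|\le5\delta_{ij}/4$, and the claim follows.

The copy $x^i_j$ is one of these two values. By (2.1) and (3.1),
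$$\|\nabla_iJ(x^i)-\nabla_iJ(x)\|\le4\sum_jK_{ij}\delta_{ij}=\frac{\varepsilon(Wu)_i}{4\rho u_i}\le\frac\varepsilon4.\tag{B.1}$$
An update by $j$ therefore reduces $J$ by at least $\gamma_j\varepsilon/2-K_j\gamma_j^2/2\ge\gamma_j\varepsilon/4$. There are finitely many updates, and the distances $\ell_j$ traveled by the components satisfy $\sum_j\ell_j\le4\Delta/\varepsilon$.

Before the first report to $i$, and between successive reports to $i$, the component $x_j$ travels at least $\delta_{ij}/4$. The number of reports is thus at most
$$\sum_j\ell_j\sum_i\frac4{\delta_{ij}}=\sum_j\ell_j\frac{64\rho(Wu)_j}{\varepsilon u_j}\le256\Lambda.$$
When a report is sent, both ends know $\hat x_{ij}$. A ball of radius $4\delta_{ij}$ has a $\delta_{ij}/4$-net of at most $33^d$ points, so $6d$ bits suffice.

Eventually no message is in transit and no rule is enabled. Then $\|x_j-\hat x_{ij}\|\le\delta_{ij}/2$ for all neighbors, so $\|\nabla_jJ(x^j)\|\le3\varepsilon/4$ for all $j$. Now (B.1) gives $\varepsilon$-stationarity. ∎

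**Proof of Theorem 3.2:** Fix a frame. Under the hypotheses of the theorem, we prove that
$$k\Delta/\varepsilon^2\ge C_0n\ell^3\quad\Longrightarrow\quad\text{cost}\ge c\,dV\Delta/\varepsilon^2,\tag{B.2}$$
where $C_0$ is an absolute constant.

The construction draws on three earlier ideas: sequential activation [6], variables that imitate another party's variables [4], and polynomial encodings for checking claims about a set [1].

Replacing $J(x)$ by $(k/\varepsilon^2)J(\varepsilon x/k)$, we may assume $k=\varepsilon=1$. Put
$$h_0=10^6,\quad s=10^9/r,\quad Z=10^{11}\ell^2,\quad H=80n\ell Z,\quad T=\lfloor\Delta/(200H)\rfloor.$$
We choose $C_0$ so that $T\ge1$. Since $\rho^2\ge k$, we also have $T\le\Lambda$.

### The tasks

Let $\nu=\lfloor d/(20L)\rfloor$ and $N=\nu L\lceil r/2\rceil$, so that $N\ge crd$. Regard a subset of $\{1,\dots,N\}$ as $\nu$ columns of $L\lceil r/2\rceil$ bits. Identify a column's contents with a polynomial of degree less than $\lceil r/2\rceil$ over the field with $2^L$ elements. Identify the processors with distinct field elements.

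The *symbol* $\sigma_j(X)$ of a set $X$ is the list of values at $j$ of its $\nu$ polynomials. A *candidate* is a pair $\kappa=(\mu,P)$, consisting of a column index and possible contents for that column. Number the candidates $1,\dots,Q$, where $Q=\nu2^{L\lceil r/2\rceil}$. A symbol $\sigma$ *supports $(\mu,P)$ at $j$* if its $\mu$-th entry is $P(j)$.

Let $S(X)$ consist of the candidates that describe a column of $X$ correctly. Let $R(Y)$ consist of the candidates $(\mu,P)$ for which $P$, as a set, meets column $\mu$ of $Y$. Let $\kappa(X,Y)$ be the least element of $S(X)\cap R(Y)$, or zero if there is none.

Distinct polynomials agree at fewer than $r/2$ points. Hence the symbols $\sigma_j(X)$, $j\in A_i$, all support every candidate in $S(X)$, and fewer than half support any other candidate.

The *data* are sets $X_t$ and $Y_{it}$, for $1\le t\le T$ and $i\in B$, such that
$$\sum_{i\in B}|X_t\cap Y_{it}|\in\{1,2\}\quad\text{for every }t.\tag{B.3}$$
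Write $S_t=S(X_t)$ and $R_{it}=R(Y_{it})$. A *hit* of task $t$ is a pair $(i,\kappa)$ with $\kappa\in S_t\cap R_{it}$. Each task has one or two hits.

### Auxiliary functions

In $\mathbb R^m$ there are at least $e^{m/8}$ unit vectors with pairwise inner products at most $1/2$. Indeed, the caps $\{v:\langle p,v\rangle>1/2\}$ around a maximal such family cover the sphere, and each has normalized measure at most $e^{-m/8}$.

Choose such families $p_\kappa\in\mathbb R^m$, with $m=\lceil8\ln Q\rceil$, and $q_{t\sigma}\in\mathbb R^{\lfloor d/2\rfloor}$, indexed by tasks and symbols. The second family requires at most $T2^{d/20}$ vectors, so it exists by (3.2).

Define
$$\pi_\kappa(y)=10\langle p_\kappa,y\rangle-9\|y\|.$$
This function is 19-Lipschitz and at most $\|y\|$. It equals $\|y\|$ on the ray through $p_\kappa$ and is nonpositive on the other candidates' rays. For $y\ne0$, we have $\langle\nabla\pi_\kappa(y),p_\kappa\rangle\ge1$. At most one $\pi_\kappa(y)$ is positive, because $\|p_\kappa+p_{\kappa'}\|\le\sqrt3<1.8$.

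Fix smooth functions $\chi,\beta$ as follows:

- $\chi=0$ on $(-\infty,1/3]$, $\chi=1$ on $[2/3,\infty)$, and $0\le\chi'\le4$.
- $\beta$ is even, equals 1 on $[0,1/4]$, vanishes on $[0.45,\infty)$, and satisfies $-6\le\beta'<0$ in between.

Choose positive numbers $\zeta,\eta,\theta$, in that order, each sufficiently small in terms of all preceding parameters. They do not depend on the data. In any dimension, let $\phi(v)=\sqrt{\|v\|^2+\theta^2}-\theta$. Then $\|\nabla\phi\|<1$, and
$$\|\nabla\phi(v)\|\le4/5\quad\Longrightarrow\quad\|v\|\le2\theta.\tag{B.4}$$

Finally, choose smooth nonnegative functions $f_0,f_1,f_2$, whose derivatives have compact support and lie in $[0,1]$, such that:

- $f_0(h)=\eta+h$ on $[-\eta/2,H]$, and $f_0\le2H$.
- $f_1=0$ on $(-\infty,\eta/4]$, $f_1'=1$ on $[\eta/2,h_0+1]$, and $f_1\le2h_0$.
- $f_2=0$ on $(-\infty,h_0/2]$, $f_2'=1$ on $[3h_0/4,H]$, and $f_2\le2H$.

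### The cost function

Give each receiver $i$ a *verifier* $j(i)\in A_i$. Allocate the following separate variables.

- Sender $j$ owns $w_j\in\mathbb R^{\lfloor d/2\rfloor}$ and scalars $v_{j0},\dots,v_{jT}$.
- For each $(i,t)$, receiver $i$ owns scalars $z,\xi,h$ and a vector $y\in\mathbb R^m$. Its verifier owns $y'\in\mathbb R^m$. We suppress the indices $i,t$ on these variables.
- For each $(i,t)$ and group $g$, the successive processors on a shortest path from $j(i)$ to the relay of $g$ own scalars $a^0,a^1,\dots$. The last is denoted by $\bar a_{itg}$.
- The relay of group $g$ owns scalars $b_{g1},\dots,b_{gT}$. We let $b_{g0}$ be the constant $Z$.

Apart from $w_j$, a processor uses $O(T(M^2L+M\log d))$ coordinates. This is at most $d/2$ by (3.2). The cost will not depend on unused coordinates.

Define
$$\lambda_{it\kappa}=\frac1r\sum_{j\in A_i}\ \sum_{\sigma\text{ supports }\kappa\text{ at }j}\beta(\|w_j/s-q_{t\sigma}\|),$$
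$$D_{itX}=\chi\Big(\frac4r\sum_{j\in A_i}\beta(\|w_j/s-q_{t\sigma_j(X)}\|)-3\Big).$$
The bumps around distinct $q_{t\sigma}$ have disjoint supports. Both functions take values in $[0,1]$. Their gradients in $w_j$ have norms at most $6\cdot10^{-9}$ and $96\cdot10^{-9}$, respectively. For fixed $i$, the functions $D_{itX}$ have disjoint supports: a common point would force two different pairs $(t,X)$ to have the same task index and at least $2r/3$ common symbols.

Also define
$$\Phi=f_0(h)\sum_{\kappa\in R_{it}}\beta(\xi/\eta-\kappa)p_\kappa,\qquad \omega_{it}=\sum_{\kappa\in S_t}\chi(\pi_\kappa(y')/H),$$
$$\Psi_j=s\sum_{t=1}^T\big(1-\chi(2v_{jt}/s)\big)\Big(\prod_{t'=0}^{t-1}\chi(2v_{jt'}/s-1)\Big)q_{t\sigma_j(X_t)}.$$
The summands of $\Psi_j$ have disjoint supports, so $\|\partial\Psi_j/\partial v_{jt}\|\le8$.

Here $\xi$ selects a candidate, and $h$ raises a flag $\Phi$ in its direction. The quantity $\omega_{it}$ signals that a correct flag has been raised. The vector $\Psi_j$ displays the symbol for the first unfinished task.

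Number the subsets $Y$ by $\#Y\in\{1,\dots,2^N\}$. Let $J_0$ be the sum of the following terms. For each $(i,t)$, include
$$4\phi(z-\zeta\,\#Y_{it})+30\phi(h)+2000\phi(y-\Phi),\tag{B.5}$$
$$400\Big[\phi(\xi)+\sum_{X,Y}D_{itX}\,\beta(z/\zeta-\#Y)\big(\phi(\xi-\eta\kappa(X,Y))-\phi(\xi)\big)\Big],\tag{B.6}$$
$$-40\sum_\kappa\lambda_{it\kappa}f_1(\pi_\kappa(y)),\tag{B.7}$$
$$\tfrac18\|y'-y\|^2-40\sum_{\kappa\in S_t}f_2(\pi_\kappa(y')).\tag{B.8}$$
For each $(i,t,g)$, include
$$20\ell\,\phi(a^0-Z\omega_{it})+\tfrac18\sum_{p\ge1}(a^p-a^{p-1})^2.\tag{B.9}$$
For each $(g,t)$, include
$$4\phi\Big(b_{gt}-Z\sum_i\chi(\bar a_{itg}/Z)\Big).\tag{B.10}$$
For each sender $j$, with group $g$, include
$$100s\sum_{t=0}^T(v_{jt}/s-b_{gt}/Z)^2+4M\phi(w_j-\Psi_j).\tag{B.11}$$

**Lemma B.1:** $J_0$ is bounded below, has bounded second derivatives, satisfies (2.1), and has $J_0(0)\le H+1$. A receiver's partial gradient depends on the data only through its own sets $Y_{it}$. Every other partial gradient depends on the data only through the $X_t$.

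**Proof:** The bracket in (B.6) is a convex combination of nonnegative functions. The only negative terms are the bounded sums in (B.7) and (B.8).

Every composition involving $\pi_\kappa$ vanishes near the origin and is therefore smooth. The maps $\Phi,\Psi_j,\omega_{it}$ have bounded first and second derivatives, and the difference of values of $\phi$ in (B.6) has magnitude at most $\eta Q$. The bound on second derivatives follows.

At the origin, only the terms $t=0$ in (B.11) and the first terms of (B.5) are nonzero. They contribute at most $100snr\le H$ and, for small $\zeta$, at most 1.

Mixed second derivatives between processors have the following sources. The quadratic terms in (B.8), (B.9) and (B.11) join adjacent processors. On a given link, each of these three families pairs distinct coordinates, so each contributes a block of norm at most $1/4$.

Terms (B.6) and (B.7) join a receiver $i$ to senders $j\in A_i$. At most one task contributes through each of them to a given mixed block. For small $\eta$, their contribution is at most
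$$(801\cdot96+40\cdot19\cdot6)\cdot10^{-9}<1/4.$$
Since $\lambda_{it\kappa}$ is additive over senders, the only remaining interaction is between senders in (B.6). It tends uniformly to zero with $\eta$, so it can be made smaller than $1/4$ and every $K_{jj'}$. This is the only use of positivity of all the coupling constants. We have proved (2.1).

Finally, every data-dependent summand involves the variables of a single processor. This processor is receiver $i$ when the summand depends on $Y_{it}$, and is a sender when it depends on the $X_t$. □

Say that receiver $i$ *points at* $\kappa$ in task $t$ if $|\xi/\eta-\kappa|<1/2$. It *points at a hit* if, in addition, $(i,\kappa)$ is a hit.

**Lemma B.2:** At every 1-stationary point of $J_0$:

a) If $i$ does not point at a hit in task $t$, then $\|y\|\le3\eta$, $\omega_{it}=0$, and the sum in (B.8) vanishes.

b) If every task before $t$ has exactly one hit, then some receiver points at a hit in task $t$.

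**Proof:** The partial gradient with respect to each named variable has norm at most 1.

*Step 1: The senders display no false symbols.* For each receiver, the terms (B.7) contribute at most $40\cdot2h_0\cdot6\cdot10^{-9}=0.48$ to the norm of the gradient in $w_j$. The contribution of (B.6) tends to zero with $\eta$. Hence $4M\|\nabla\phi(w_j-\Psi_j)\|\le M+1$, and (B.4) gives $\|w_j-\Psi_j\|\le2\theta$.

The vector $\Psi_j/s$ lies on a segment from zero to some $q_{t\sigma_j(X_t)}$. Every other $q_{t'\sigma}$ is at distance at least $\sqrt3/2$ from that segment, so its bump vanishes near $w_j/s$. Consequently,
$$\lambda_{it\kappa}\le1/2\qquad\text{for }\kappa\notin S_t.\tag{B.12}$$

*Step 2: The vectors $y,y'$ follow the flag.* Fix $(i,t)$. The gradient in $y'$ is
$$\tfrac14(y'-y)-\sum_{\kappa\in S_t}\big(40f_2'(\pi_\kappa(y'))+e_\kappa\big)\nabla\pi_\kappa(y'),$$
where $e_\kappa$ comes from (B.9). We have $|e_\kappa|\le80n\ell Z/H=1$. Also $e_\kappa=0$ unless $\pi_\kappa(y')\in[H/3,2H/3]$, where $f_2'=1$.

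At most one summand is nonzero, so $\|y'-y\|/4\le1+19\cdot41=780$. Stationarity in $y$ gives
$$2000\|\nabla\phi(y-\Phi)\|\le1+780+760<1600.$$
It follows that
$$\|y-\Phi\|\le2\theta,\qquad |\pi_\kappa(y')-\pi_\kappa(\Phi)|\le h_0/4\quad\text{for all }\kappa.\tag{B.13}$$

*Step 3: The equations for the flag.* If $i$ points at some $\kappa\in R_{it}$, evaluate $\beta,\beta'$ at $\xi/\eta-\kappa$, and put
$$\alpha=f_0(h)\beta,\qquad F=2000\langle\nabla\phi(y-\Phi),p_\kappa\rangle.$$
Then $\Phi=\alpha p_\kappa$. Otherwise $\Phi$ vanishes locally, and we put $\alpha=F=\beta=\beta'=0$. Let $G$ be the derivative of (B.6) in $\xi$, so that $|G|\le400$. Stationarity in $h$ and $\xi$ gives
$$|30\phi'(h)-Ff_0'(h)\beta|\le1,\qquad |G-Ff_0(h)\beta'/\eta|\le1.\tag{B.14}$$
By (B.4),
$$|F|\le23\quad\Longrightarrow\quad |h|\le2\theta,\quad f_0(h)\le2\eta,\quad |G|\le277.\tag{B.15}$$

Suppose $i$ points at $\kappa\in R_{it}$. By (B.13), the terms for other candidates contribute nothing to the gradients in $y,y'$. Adding these gradients and taking the inner product with $p_\kappa$, we find that $F$ is within 2 of
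$$40\lambda_{it\kappa}f_1'(\pi_\kappa(y))\langle\nabla\pi_\kappa(y),p_\kappa\rangle+1_{\{\kappa\in S_t\}}\big(40f_2'(\pi_\kappa(y'))+e_\kappa\big)\langle\nabla\pi_\kappa(y'),p_\kappa\rangle.\tag{B.16}$$
A term with zero coefficient is understood to vanish. Both terms are nonnegative. Thus $F\ge-2$, and (B.14) implies $h\ge-2\theta$.

If $\kappa\notin S_t$, the second term vanishes. Whenever the first is nonzero, $y$ has norm at least $\eta/4$ and lies within $2\theta$ of the ray through $p_\kappa$. For small $\theta$, the inner product in that term is then at most $1.05$. By (B.12), $|F|\le23$.

Therefore (B.15) applies whenever $i$ does not point at a hit. Together with (B.13), this proves (a).

*Step 4: The signals reach all senders.* Only one task contributes through (B.7) to the gradient in $w_j$. At most two receivers point at hits of that task, and they contribute at most $0.96$. By (a), the other contributions tend to zero with $\eta$. We may thus improve Step 1 to $4M\|\nabla\phi(w_j-\Psi_j)\|\le2$.

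Stationarity in $v_{jt}$ now gives
$$200\,|v_{jt}/s-b_{gt}/Z|\le17.\tag{B.17}$$
The terms (B.11) contribute at most $17rs/Z\le1$ to the derivative in $b_{gt}$. Hence the derivative of (B.10) in $b_{gt}$ has magnitude at most 2. Its argument has magnitude at most $2\theta$, and its derivative in each $\bar a_{itg}$ has magnitude at most 8.

Work backward along the path in (B.9), using stationarity at each variable. Each $|a^p-a^{p-1}|/4$, and finally $20\ell|\phi'(a^0-Z\omega_{it})|$, is at most $9+\ell\le10\ell$. Therefore
$$|\bar a_{itg}-Z\omega_{it}|\le40\ell^2+2\theta<Z/3.$$
By (B.17), every sender has $v_{jt}/s\ge5/6$ if some $\omega_{it}=1$, and $v_{jt}/s\le1/6$ if all $\omega_{it}=0$. Also $v_{j0}/s\ge5/6$.

Call task $t$ *finished* if some $\omega_{it}=1$. Call it *current* if all earlier tasks are finished and all $\omega_{it}=0$. For a current task, $\Psi_j=sq_{t\sigma_j(X_t)}$ for every sender, so $D_{itX_t}=1$.

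The derivative of (B.6) in $z$ has magnitude at most $2400\eta Q/\zeta\le1$. Thus (B.4) and (B.5) give $|z-\zeta\,\#Y_{it}|\le2\theta$. For a current task, we conclude that
$$\lambda_{it\kappa}=1\quad(\kappa\in S_t),\qquad G=400\phi'(\xi-\eta\kappa(X_t,Y_{it})).\tag{B.18}$$

*Step 5: No task can be skipped.* Suppose all tasks before $t$ are finished. If no receiver points at a hit, then task $t$ is current by (a). For a receiver that has a hit, $|\xi-\eta\kappa(X_t,Y_{it})|\ge\eta/2$. Equations (B.4) and (B.18) give $|G|>320$, contradicting (B.15). So some receiver points at a hit.

It remains to show that task $t$ is finished if this hit $(i,\kappa)$ is unique. By (B.13), it suffices to prove $\alpha\ge0.9H$.

Suppose first that $\alpha<h_0$. By (a) and (B.13), the task is current. If $|\xi/\eta-\kappa|>1/4$, then $|G|>320$, so $F>23$ by (B.15) and $F\ge-2$. The terms $G$ and $-Ff_0(h)\beta'/\eta$ cannot then have opposite signs, contradicting (B.14).

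Hence $\beta=1$ and $-2\theta\le h<H$. We have $f_0'(h)=1$ and $\pi_\kappa(y)\in[\eta/2,h_0+1]$. Equations (B.16) and (B.18) give $F\ge38$, again contradicting (B.14).

Suppose next that $h_0\le\alpha<0.9H$. Then $f_2'(\pi_\kappa(y'))=1$, so $F\ge37$. If $h\le H$, the first inequality in (B.14) gives $\beta\le31/37$. If $h>H$, then $\beta=\alpha/f_0(h)<0.9$. In both cases,
$$h_0/(2H)\le\beta\le0.9.$$
On this range, $|\beta'|$ has a positive lower bound independent of $\eta$. Since $f_0(h)\ge h_0$, the second inequality in (B.14) fails for small $\eta$.

Thus $\alpha\ge0.9H$, and (b) follows by induction. □

A continuously differentiable function that is bounded below has a point with gradient norm at most 1 and value within 1 of its infimum [7]. Apply Lemma B.2(a) at such a point of $J_0$. In each task, the negative terms belonging to receivers that point at hits total at most $2\cdot40(2h_0+2H)\le176H$ in magnitude. All other negative terms together have magnitude at most 1, for small $\eta$. Therefore $\inf J_0\ge-180TH$, and
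$$J=J_0+180TH$$
satisfies Assumptions 2.1 and 2.2.

### Counting the bits

We use the lower bound for unique disjointness [8,13]: if two parties hold subsets of an $N_0$-element set with at most one common element, any public-coin protocol that decides whether they intersect, with error at most $1/3$, uses $\Omega(N_0)$ bits in the worst case. The reduction uses symmetrization, as in [12].

Suppose a protocol solves our problem with cost $\mathcal C$. Put $N'=\lfloor(N-2)/3\rfloor$. Alice and Bob divide a unique disjointness instance of size $TN'$ into blocks $U_t,U_t'\subset\{1,\dots,N'\}$. They publicly choose independent uniform receivers $i,i_1,\dots,i_T$.

Using three copies of $\{1,\dots,N'\}$ and two extra elements $e,e'$, they form
$$X_t=(U_t\times\{1\})\cup(U_t^c\times\{2\})\cup\{e\},$$
$$Y_{it}=(U_t'\times\{1\})\cup((U_t')^c\times\{3\})\cup\begin{cases}\{e\},&i=i_t,\\ \{e'\},&i\ne i_t.\end{cases}$$
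For each $t$, they embed this universe in $\{1,\dots,N\}$ by an independent, public, uniformly random injection. Both sets have size $N'+1$. For every other receiver $i'$, Alice independently draws a uniform set $Y_{i't}$ of this size, meeting $X_t$ in one element if $i'=i_t$ and in none otherwise.

Each task now has one planted intersection. If the original sets intersect, one task also has a real intersection. So (B.3) holds.

By Lemma B.1, Bob can simulate processor $i$ and Alice can simulate all the others. Alice maintains the queue of messages. Whenever she delivers one to $i$, Bob returns the messages that $i$ sends in response. The simulation costs a constant times the traffic to and from $i$, plus a constant.

They stop and accept if this traffic would exceed $20\mathcal C/|B|$. If the simulation ends first, B decodes the candidate at which $i$ points in each task, if any, and sends its column index together with that column of $Y_{it}$. (Here and below, "B" without italics is Bob.) They accept if one of these columns contains a nonplanted common element. This costs $O(T\log Q)$ further bits.

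If the original sets are disjoint, the distribution of the data does not depend on $i$. Each message involves at most two receivers, so the expected traffic at $i$ is at most $2\mathcal C/|B|$. The acceptance probability is at most $1/10$.

Suppose instead that they intersect in block $t$. Conditional on all the data, each of the two intersections in that task is equally likely to be the real one. If they belong to different receivers, this follows from exchangeability of $i$ and $i_t$. If they belong to the same receiver, it follows from the random injection.

With probability at least $2/3$, the untruncated protocol produces a stationary point. By Lemma B.2(b), at least one of the two intersections then lies in the column selected by its receiver. Given the data, the output is independent of which intersection is real. The acceptance probability is therefore at least $1/3$.

A constant number of repetitions decides unique disjointness. Hence
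$$\mathcal C/|B|+T\log Q\ge cTN.$$
Since $(\log_2Q)/N\le(1+\log_2\nu)/\nu$, the second term can be absorbed when the constant in (3.2) is large. We obtain $\mathcal C\ge c|B|Trd$. Undoing the normalization proves (B.2).

For the frame of Lemma 2.1,
$$\frac{k\Delta}{\varepsilon^2n\ell^3}=\frac{V\Delta}{\varepsilon^2r|B|}\ge\frac{c\Lambda}{M^2L^8}\ge C_0,$$
by (3.2). This proves (3.3).

If all coupling constants equal $k$, divide the processors as evenly as possible into $A$ and $B$. Take $r=|A|$, a single group with a receiver as its relay, and $\ell=1$. Then $V\ge ckM^2\ge c\rho^2$, and (B.2) gives the last assertion. ∎

**Proof of Corollary 3.1:** For the upper bound, use the common threshold $\delta=\varepsilon/(16\bar K)$. Each report is broadcast and is considered acknowledged once all other processors have replied. The proof of Theorem 3.1 applies and gives at most $256\bar K\Delta/\varepsilon^2$ reports. Each costs $O(d+ML)=O(d)$ bits, including acknowledgments.

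For the lower bound, take a row $i$ of the coupling matrix with sum $\bar K$, and order its entries as $k_1\ge k_2\ge\cdots$. For some $r$, we have $rk_r\ge\bar K/(1+\ln M)$. Take $k=k_r$ and $B=\{i\}$. Let the corresponding $r$ processors form one group of senders, with relay $i$ and $\ell=1$.

This frame has $V\ge c\bar K/L$. By Cauchy–Schwarz, $\rho^2\le M\bar K$, so (3.2) ensures the hypothesis of (B.2). Since $|B|=1$, the two-party simulation may transmit every broadcast and stop when the total traffic exceeds $20\mathcal C$. The rest of the proof of (B.2) is unchanged. ∎
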